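# Identifying the Loading Space from Finitely Many Series when Factors and Idiosyncratic Components Are Independent: Thresholds, Estimation, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate factor models in which pervasive factors are independent of the idiosyncratic components, whose covariance matrix is restricted only by a bound on its largest eigenvalue. We ask whether the number of series $n$ must diverge for the loading space to be identified. With one factor, or with mutually independent factors, the marginal law of finitely many series identifies this space for every idiosyncratic law if and only if the characteristic function of each factor has a real zero. With two or more factors, finitely many series suffice on an open and dense set of factor laws. For one factor, among laws with at most countably many zeros, we find the exact signal strength at which identification begins. If the zeros are non-degenerate and their rough location is known, then, under standard sampling conditions, a correction of principal components is $\sqrt T$-consistent for every sufficiently large fixed $n$. Its limit theory as $n,T\to\infty$ does not need $\sqrt T/n\to0$. In contrast, for one serially independent factor with an infinitely divisible law and five finite moments, no estimator has worst-case error of smaller order than $1/n$.

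## 1 Introduction

Let $x_t$, $t=1,\dots,T$, collect $n$ zero-mean time series driven by $r$ factors:
$$x_t=\Lambda F_t+e_t. \tag{1}$$
The rows $\lambda_i'$ of the $n\times r$ matrix $\Lambda$ are the loadings, and its column space is the *loading space*. In an approximate factor model (Chamberlain and Rothschild, 1983), the entries of $e_t$ may be correlated in an unknown way. The eigenvalues of their covariance matrix stay below a bound $M$, while those of $\Lambda'\Lambda$ grow like $n$.

Principal Component Analysis (PCA) estimates the loadings, up to a linear transformation, at rate $\min(n,\sqrt T)$. Its central limit theorem needs $\sqrt T/n\to0$ (Bai, 2003; Barigozzi, 2026, Proposition 4 and Theorem 1). Recent extensions keep or strengthen this restriction (Jiang et al., 2026; Zhang et al., 2026). It seems unavoidable, because the model is regarded as identified only when $n\to\infty$ (Barigozzi, 2026, Section 4; Barigozzi and Gersing, 2026).

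That identification argument involves only covariances. For the limit theory, however, Barigozzi (2026, Assumption 4) takes $\{F_t\}$ and $\{e_t\}$ to be independent, as an easily interpreted substitute for the moment conditions of Bai (2003). We show that this assumption changes what can be identified.

The reason is as follows. Under independence, the characteristic function of $x_t$ is the product of a common and an idiosyncratic term. The bound $M$ prevents the second term from vanishing in a ball whose radius does not depend on $n$. Pervasiveness moves the zeros of the first term into that ball. Once there, they are observable, and their position reveals the loading space exactly.

Non-normality has long been used to identify models of fixed dimension (Geary, 1942; Reiersøl, 1950; Kagan et al., 1973, Chapter 10; Bonhomme and Robin, 2009) and to build instruments from the data (Lewbel, 1997). These results require errors that are Gaussian, are mutually independent, or have known zero restrictions on their moments or cumulants. Lam and Yao (2012) instead require serially uncorrelated errors. Our positive results impose none of these restrictions. Reading a direction from the zeros of a Fourier transform is a familiar device in image deblurring (Cannon, 1976). To our knowledge, its combination with the eigenvalue bound is new, as are the converse results below.

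**Contributions and outline.** Section 2 states the assumptions.

*Identification.* Section 3 gives an explicit signal strength above which the loading space is identified. For $r\ge2$ this strength is finite on an open and dense set of factor laws.

*Lower bounds.* Section 4 shows that, without zeros, identification fails for every $n$ under some idiosyncratic laws. For one factor, it gives the exact threshold among laws with at most countably many zeros, and a $1/n$ lower bound for infinitely divisible laws with five moments.

*Asymptotic theory.* Section 5 turns non-degenerate zeros into instruments, which remove the $1/n$ term of PCA. Section 6 discusses the consequences and their limits.

*Proofs.* Appendix A proves the main results and Appendix B the auxiliary lemmas.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{col}$ for the column space, $*$ for convolution, and $\mathrm i=\sqrt{-1}$. For a finite signed measure or an integrable function $\mu$ on $\mathbb R^d$, set
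$$\mathcal F\mu(u)=\int e^{\mathrm iu'y}\mu(dy),\qquad \|\mu\|_w=\int(1+\|y\|)^4|\mu|(dy).$$
This norm is submultiplicative under convolution, and $L^1_w$ is the space of real functions for which it is finite. Constants $C$ do not depend on $n$ or $T$.

## 2 Assumptions

The observed series are the first $n>r$ members of an infinite sequence. Loadings are deterministic and factors are random.

**Assumption 1 (common component).**

(a) $n^{-1}\Lambda'\Lambda\to\Sigma_\Lambda$, a positive definite matrix.

(b) For every $t$, $F_t$ has law $P$, with zero mean, covariance $I_r$, and finite fourth moments.

**Assumption 2 (idiosyncratic component).** For every $n$ and $t$, $e_t$ has zero mean, finite fourth moments, and a covariance matrix $\Gamma^e$ that does not depend on $t$ and satisfies $\|\Gamma^e\|\le M$.

**Assumption 3 (independence).** The process $\{F_t\}$ is independent of the process $\{e_t\}$.

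The identity covariance is a normalization. Under it, the smallest eigenvalue of $\Lambda'\Lambda$, denoted $\mu_r^C$, is the $r$th eigenvalue of the common covariance matrix. We write $\phi=\mathcal FP$ and $Z=\{s\in\mathbb R^r:\phi(s)=0\}$, and let $P_\Lambda$ be the law of $\Lambda F_t$.

Fix $n$. A triple $(\Lambda,P,Q)$ is *admissible* if $\Lambda$ has rank $r$, $P$ is as in Assumption 1(b), and $Q$ is a law for $e_t$ as in Assumption 2. The law of $x_t$ is then $P_\Lambda*Q$.

**Definition.** The pair $(\Lambda,P)$ is *identified* if, for all admissible $(\Lambda,P,Q)$ and $(\Lambda^*,P^*,Q^*)$,
$$P_\Lambda*Q=P^*_{\Lambda^*}*Q^*\quad\Longrightarrow\quad\operatorname{col}\Lambda^*=\operatorname{col}\Lambda. \tag{2}$$

Neither $P$ nor $Q$ is taken as known. Since (2) uses only the marginal law, positive results hold under any serial dependence. When (2) fails, drawing both models independently over time gives two panels with the same law for every $T$.

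**Remark 1.** Orthogonality cannot replace Assumption 3. Suppose that $\Gamma^e$ is positive definite and $\|\Gamma^e\|<M$. Project $x_t$ on $F_t+\epsilon D'e_t$, where $D$ is $n\times r$. For small $\epsilon$ the residual covariance still has norm below $M$. The new loading space is $\operatorname{col}(\Lambda+\epsilon\Gamma^eD)$, which differs from $\operatorname{col}\Lambda$ for suitable $D$.

## 3 Identification with finitely many series

Let $R(P)$ be the infimum of all $R$ with the following property: for every $v\neq0$, some chord of the ball $\{\|s\|<R\}$ parallel to $v$ meets both $Z$ and its complement. Set $R(P)=\infty$ if there is no such $R$. For $r=1$, $R(P)$ is the smallest positive zero of $\phi$.

**Theorem 1.** *Under Assumptions 1(b), 2, and 3, the pair $(\Lambda,P)$ is identified whenever*
$$\mu_r^C>\frac4{\pi^2}R(P)^2M. \tag{3}$$

**Proof.** Let $\mathcal U=\{u\in\mathbb R^n:\|u\|<\pi/(2\sqrt M)\}$. By Lemma 1, neither $\mathcal FQ$ nor $\mathcal FQ^*$ vanishes on $\mathcal U$. Let $Z^*$ be the zero set of $\mathcal FP^*$. Equality of the laws in (2) gives
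$$\Lambda'u\in Z\iff\Lambda^{*\prime}u\in Z^*,\qquad u\in\mathcal U.$$
Take $d$ with $\Lambda^{*\prime}d=0$, and set $v=\Lambda'd$ and $R=(\pi/2)(\mu_r^C/M)^{1/2}$. If $\|s\|<R$, then $u=\Lambda(\Lambda'\Lambda)^{-1}s$ belongs to $\mathcal U$. For all small $\tau$, therefore,
$$s+\tau v\in Z\iff\Lambda^{*\prime}(u+\tau d)\in Z^*\iff\Lambda^{*\prime}u\in Z^*\iff s\in Z.$$
Thus the indicator of $Z$ is locally constant, hence constant, on each chord of $\{\|s\|<R\}$ parallel to $v$. Since $R>R(P)$, we must have $v=0$. So $\ker\Lambda^{*\prime}\subseteq\ker\Lambda'$, and both matrices have rank $r$. $\Box$

Under Assumption 1(a), condition (3) holds for all large $n$ as soon as $R(P)<\infty$.

For $r\ge2$, call $P$ *regular* if there are zeros $z_1,\dots,z_m$ of $\phi$ such that $\operatorname{Re}\nabla\phi(z_k)$ and $\operatorname{Im}\nabla\phi(z_k)$ are linearly independent for each $k$, and these $2m$ vectors span $\mathbb R^r$. Such laws are generic (see Appendix A.1 for a proof).

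**Proposition 1.** *Let $r\ge2$. Every regular law has $R(P)<\infty$. Regular laws are open and dense among the laws in Assumption 1(b), in the Wasserstein distance of order four.*

## 4 Lower bounds

The first result shows that zeros are needed, even if $P$ is known (see Appendix A.2 for a proof of the theorem and its corollary).

**Theorem 2.** *Suppose that $\phi$ has no zero. Let $n>r$, let $(\Lambda,P,Q_0)$ be admissible with idiosyncratic covariance of norm strictly below $M$, and let $\epsilon>0$. There are admissible triples $(\Lambda,P,Q)$ and $(\Lambda^*,P,Q^*)$ with*
$$P_\Lambda*Q=P_{\Lambda^*}*Q^*,\qquad\operatorname{col}\Lambda^*\ne\operatorname{col}\Lambda.$$
*All moments of $Q$ and $Q^*$ up to order four are within $\epsilon$ of those of $Q_0$.*

In particular, $Q_0$ can be Gaussian with diagonal covariance. Summability bounds on covariances and fourth cumulants, as in Barigozzi (2026, Assumption 2), therefore do not restore identification.

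**Corollary 1.** *Under Assumptions 1–3, suppose that $r=1$ or that the entries of $F_t$ are mutually independent. If the characteristic function of every entry has a real zero, then $(\Lambda,P)$ is identified for all sufficiently large $n$. Otherwise it is identified for no $n>r$ at which $\Lambda$ has rank $r$.*

For one factor we can locate the transition. Define
$$V(P)=\inf\{\operatorname{Var}(P*g):\ g\in L^1_w(\mathbb R),\ P*g\text{ is a probability density}\}.$$
Since $g$ may be negative, it can sharpen $P$ as well as smooth it. Thus $V(P)$ is the share of the factor variance that deconvolution cannot remove (see Appendix A.3 for a proof of the next result).

**Theorem 3.** *Let $r=1$ and $n\ge2$, and let Assumptions 1(b), 2, and 3 hold.*

*(a) If $0<\mu_1^C$ and $V(P)\mu_1^C<M$, then (2) fails for some admissible triples with $P^*=P$.*

*(b) If $V(P)\mu_1^C>M$, then (2) holds whenever $\mathcal FP$ and $\mathcal FP^*$ have at most countably many zeros.*

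*(c) With $1/\infty=0$,*
$$\frac{\pi^2}{4R(P)^2}\le V(P)\le\min\Big\{1,\frac{\pi^2}{R(P)^2}\Big\}.$$

The restriction in (b) holds for all laws with an exponential moment, since their characteristic functions are analytic. Without it, Theorem 1 and part (c) still give identification when $V(P)\mu_1^C>4M$.

**Example.** Let $F_t=aS_t+\sqrt{1-a^2}\,N_t$, where $0<a\le1$, $S_t$ is a fair random sign, and $N_t$ is an independent standard normal variable. This is a factor with two equally likely regimes. Here
$$\phi(s)=\cos(as)\,e^{-(1-a^2)s^2/2},\qquad R(P)=\frac{\pi}{2a}.$$
Part (c) gives $V(P)\ge a^2$. By Lemmas 2 and 3, the Gaussian part can be deconvolved to a density of arbitrarily small variance, so $V(P)=a^2$. Hence $(\Lambda,P)$ is identified if $a^2\mu_1^C>M$, by Theorem 1, and is not identified if $a^2\mu_1^C<M$. The constant $4/\pi^2$ in (3) is therefore sharp.

Theorem 2 does not say how far apart the two loading spaces are. The next result does so for a class containing the Gaussian, Laplace, and centered gamma laws, and Student laws with more than five degrees of freedom (see Appendix A.4 for a proof).

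**Theorem 4.** *Let $r=1$ and let $P$ be infinitely divisible, with zero mean, unit variance, and a finite fifth absolute moment. There is a constant $K$, depending only on $P$, such that the following holds for every $n\ge2$. Two models (1), both i.i.d. over time, with factor law $P$ and satisfying Assumption 3, generate the same law of $\{x_t\}$ and have loadings*
$$\Lambda=(1,1,\dots,1)',\qquad\Lambda^*=(1+n^{-1},1,\dots,1)'.$$
*In both, $e_t$ has zero mean and, for every $j$,*
$$\sum_{i=1}^n|\mathbb E[e_{it}e_{jt}]|\le K,\qquad\mathbb E[e_{jt}^4]\le K,\qquad\mathbb E\Big[e_{jt}^2\Big(\sum_{i=1}^ne_{it}\Big)^2\Big]\le Kn. \tag{4}$$
*Consequently, for every $T$, any estimator of $\lambda_1/\lambda_2$ has error at least $1/(2n)$ with probability at least $1/2$ under one of the two models.*

For serially independent errors, (4) implies Assumption 2 of Barigozzi (2026), with constants that do not depend on $n$. The ratio $\lambda_1/\lambda_2$ is unaffected by the scale of the factor, so this bound is not a matter of normalization.

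## 5 Consistent estimation and asymptotic normality

If $\Lambda'u\in Z$, then Assumption 3 gives
$$\mathbb E[e^{\mathrm iu'x_t}\mid e_t]=e^{\mathrm iu'e_t}\phi(\Lambda'u)=0.$$
Hence $e^{\mathrm iu'x_t}$ is an exactly valid instrument, although it is computed from the noisy data. We estimate such vectors $u$ from the principal components. Let $X$ and $E$ be the $T\times n$ matrices with rows $x_t'$ and $e_t'$, and let $\Gamma^x=\Lambda\Lambda'+\Gamma^e$.

**Assumption 4 (sampling).**

(a) $\Sigma_\Lambda$ is diagonal, with strictly decreasing diagonal entries.

(b) $\{F_t\}$ is strictly stationary and strongly mixing, with summable mixing coefficients.

(c) For all $i$, $t$, and $T$, $\mathbb E[e_{it}^4]\le C$ and $T^{-1}\sum_{t_1,t_2=1}^T|\mathbb E[e_{it_1}e_{it_2}]|\le C$.

(d) Both $n^{-1}\|T^{-1}X'X-\Gamma^x\|$ and $n^{-1}\|T^{-1}E'E-\Gamma^e\|$ are $O_P(T^{-1/2})$, uniformly in $n$.

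Given distinct eigenvalues, part (a) is a choice of coordinates. Part (d) consists of the sample covariance bounds behind Proposition 1 of Barigozzi (2026), whose Appendix D discusses primitive conditions.

**Assumption 5 (non-degenerate zeros).** There are compact sets $\mathcal S_1,\dots,\mathcal S_r\subset\mathbb R^r$, phases $\theta_1,\dots,\theta_r$, and $c>0$ such that:

(a) for each $k$ and each $r\times r$ matrix $A$ with $\|A-I_r\|\le c$, there is $s_k(A)\in\mathcal S_k$ with
$$\phi(As_k(A))=0,\qquad|\phi(As)|\ge c\|s-s_k(A)\|\quad\text{for all }s\in\mathcal S_k;$$

(b) $B=\mathbb E[h_tF_t']$ is invertible, where $h_t$ has entries $\sin(s_k(I_r)'F_t+\theta_k)$.

The $k$th row of $B$ is $-\operatorname{Re}\{e^{\mathrm i\theta_k}\nabla\phi(s_k(I_r))\}'$. For $r=1$, the assumption holds whenever $\phi(z)=0\ne\phi'(z)$: take a short interval around $z$, and phase $0$ or $\pi/2$. For $r\ge2$, it holds for every regular law (Appendix A.1).

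Let $\widehat M$ be the diagonal matrix of the $r$ largest eigenvalues of $T^{-1}X'X$, and let $\widehat V$ contain the corresponding unit eigenvectors. Set $\widehat W=\widehat V\widehat M^{-1/2}$, so that $\widehat F_t=\widehat W'x_t$ are the PCA factors. We adopt the sign convention that $\Lambda'\widehat W$ has a non-negative diagonal. Compute
$$\widehat\phi(s)=\frac1T\sum_{t=1}^Te^{\mathrm is'\widehat F_t},\qquad\widehat s_k\in\arg\min_{s\in\mathcal S_k}|\widehat\phi(s)|,\qquad\widehat h_{kt}=\sin(\widehat s_k'\widehat F_t+\theta_k).$$
The estimator and its associated transformation are
$$\check\lambda_i=\Big(\sum_t\widehat h_t\widehat F_t'\Big)^{-1}\sum_t\widehat h_tx_{it},\qquad\check H'=\Big(\sum_t\widehat h_t\widehat F_t'\Big)^{-1}\sum_t\widehat h_tF_t'.$$
The estimator takes the search sets, phases, and signs as given. It uses no other knowledge of $P$, and it does not use $M$ (see Appendix A.5 for a proof of the next result).

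**Theorem 5.** *Under Assumptions 1–5, there is $n_0$ such that the following holds as $T\to\infty$, along any sequence $n=n(T)\ge n_0$ and for any fixed $i\le n$.*

*(a) $\|\check H\|+\|\check H^{-1}\|=O_P(1)$ and $\sqrt T\|\check\lambda_i-\check H'\lambda_i\|=O_P(1)$. This includes fixed $n$.*

*(b) If $n\to\infty$, at any rate, then*
$$\sqrt T(\check\lambda_i-\check H'\lambda_i)=B^{-1}\frac1{\sqrt T}\sum_{t=1}^Th_te_{it}+o_P(1).$$
*In particular, if $T^{-1/2}\sum_th_te_{it}\to_d\mathcal N(0,\Psi_i)$, the limit law is $\mathcal N(0,B^{-1}\Psi_i(B^{-1})')$.*

The last condition is Assumption 5(a) of Barigozzi (2026), with the bounded vector $h_t$ in place of $F_t$. If $F_t$ is a fair sign, then $h_t=\sin(\pi F_t/2)=F_t$. The estimator then has the same expansion as least squares on the true factor, however slowly $n$ grows.

## 6 Implications for inference

PCA cannot exploit zeros, because it depends only on covariances. For instance, let $\lambda_i=1$ for all $i$ and $\Gamma^e=\operatorname{diag}(2,1,\dots,1)$. If $\mu\le n+2$ is the leading eigenvalue of $\Gamma^x$, the first two entries of its eigenvector have ratio $1+1/(\mu-2)\ge1+1/n$. This bias is present for every factor law, but whether it can be removed depends on the law.

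| Factor law | Identified at finite $n$? | Estimation of the loadings |
|---|---|---|
| $r=1$ with a simple zero, or $r\ge2$ and regular | Yes, for large $n$ | Rate $\sqrt T$ for all $n\ge n_0$, under Assumption 4 |
| No zero | No | At fixed $n$, no estimator is consistent for all admissible models |
| $r=1$, infinitely divisible, five moments | No | Worst-case error of at least $1/(2n)$ under (4) |

In the last case, the restriction $\sqrt T/n\to0$ is necessary. Otherwise, no estimator of $\lambda_1/\lambda_2$ can have a correctly centered normal limit at rate $\sqrt T$ under both sequences of models in Theorem 4. In the first case, Theorem 5 dispenses with the restriction.

These conclusions have three limits. First, they concern the loading space. They do not recover the realized factors at fixed $n$, or the division of variance between the two components. Second, genericity is a topological statement. Zeros may be distant or shallow, making $n_0$ and the asymptotic variance large. For $r=1$, asymmetry can remove them, as happens with unequal regime probabilities in the Example. Third, the lower bounds use serially independent factors, and we do not classify mutually dependent factors with $Z\neq\emptyset$ but $R(P)=\infty$.

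## Appendix A. Proofs of the main results

### A.1 Proof of Proposition 1

If $P$ is regular and $v\ne0$, then $v'\nabla\phi(z_k)\ne0$ for some $k$. Hence $z_k+\tau v\notin Z$ for small $\tau\neq0$, and $R(P)\le\max_k\|z_k\|$.

*Openness.* Let $D$ be a closed two-dimensional disc centered at $z_k$ and parallel to $\operatorname{Re}\nabla\phi(z_k)$ and $\operatorname{Im}\nabla\phi(z_k)$. As a map from $D$ to $\mathbb C=\mathbb R^2$, $\phi$ has an invertible derivative $J$ at $z_k$. If $D$ is small and $f$ is close enough to $\phi$ in $C^1(D)$, then $s\mapsto s-J^{-1}f(s)$ maps $D$ into itself with Lipschitz constant at most $1/2$. So $f$ has a zero $s_f\in D$, and
$$|f(s)|\ge\frac{\|s-s_f\|}{2\|J^{-1}\|},\qquad s\in D. \tag{5}$$
Taking $s=z_k$ shows that $s_f\to z_k$ as $f\to\phi$. Wasserstein convergence implies locally uniform convergence of characteristic functions and their gradients. The zeros and the rank conditions therefore persist near $P$.

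Applied to $f(s)=\phi(As)$, inequality (5) also proves Assumption 5(a). For Assumption 5(b), select a basis among the $2m$ vectors, with phase $0$ for a real part and $\pi/2$ for an imaginary part.

*Density.* Regularity makes sense for unstandardized laws and is preserved by invertible affine maps. Let $Y$ be uniform on the origin and the $r$ coordinate vectors. Its characteristic function is $\phi_Y(s)=(1+\sum_je^{\mathrm is_j})/(r+1)$. Put $\omega=e^{2\pi\mathrm i/(r+1)}$.

Each permutation $p$ of $1,\dots,r$ gives a zero of $\phi_Y$ with $e^{\mathrm is_j}=\omega^{p(j)}$. The gradient there is a non-zero multiple of $(\omega^{p(j)})_j$. Its real and imaginary parts are linearly independent, because $\omega^2/\omega$ is not real. Suppose that a real vector $v$ satisfies $\sum_jv_j\omega^{p(j)}=0$ for every $p$. Transpositions show that its entries are equal, and $\sum_{j=1}^r\omega^j=-1$ then gives $v=0$. So the law of $Y$ is regular.

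Now mix $P*\mathcal N(0,\epsilon^2I_r)$ and the law of $Y/\tau$, with weights $1-\epsilon$ and $\epsilon$. The characteristic function of the mixture at $\tau s$ is
$$(1-\epsilon)\phi(\tau s)e^{-\epsilon^2\tau^2\|s\|^2/2}+\epsilon\phi_Y(s).$$
As $\tau\to\infty$, the first term tends to zero in $C^1$ near the zeros just found. By the openness argument, the mixture is regular for large $\tau$. As $\epsilon\to0$, it converges to $P$ in the Wasserstein distance, uniformly in $\tau\ge1$, and so does its standardized version. $\Box$

### A.2 Proof of Theorem 2 and Corollary 1

Rescaling the density in Lemma 2 and taking products gives an even Schwartz density $k$ on $\mathbb R^n$ with compactly supported transform and arbitrarily small fourth moments. Since $\mathcal FP_\Lambda$ has no zero, Lemma 3 gives $g\in L^1_w$ with $P_\Lambda*g=k$.

Apply Lemma 4 to $\gamma=Q_0*g$, for which $P_\Lambda*\gamma=Q_0*k$. Since $n>r$, there are orthogonal matrices $O$ arbitrarily close to $I_n$ with $\operatorname{col}(O\Lambda)\ne\operatorname{col}\Lambda$. Choose first $k$ concentrated enough, and then $O$ close enough to $I_n$. The resulting laws have the required moments and covariance norms below $M$. This proves the theorem, with $\Lambda^*=O\Lambda$.

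For the corollary, suppose that the $j$th characteristic function vanishes at $z_j>0$, for each $j$. A unit vector $v$ has some $|v_j|\ge r^{-1/2}$. Then $(z_j/v_j)v\in Z$, while $0\notin Z$. Hence $R(P)\le\sqrt r\max_jz_j$, and Theorem 1 applies.

If instead one factor has no zero, apply the preceding construction to that factor alone. Choose $O$ to move its column out of $\operatorname{col}\Lambda$, and add the other factors to both models. $\Box$

### A.3 Proof of Theorem 3

(a) Choose $g$ as in the definition of $V(P)$, with $\mu_1^C\operatorname{Var}(P*g)<M$. In orthonormal coordinates whose first axis is $\Lambda/\|\Lambda\|$, let $\gamma$ be the product of $\|\Lambda\|^{-1}g(y_1/\|\Lambda\|)$ and $n-1$ centered Gaussian densities of variance $M/2$. Then $P_\Lambda*\gamma$ is a density whose covariance has norm below $M$. Apply Lemma 4 with a small rotation that moves $\Lambda$ off its own line.

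(b) Suppose that the laws in (2) agree but $\Lambda$ and $\Lambda^*$ are not parallel. For a unit vector $d$, set
$$f(\tau)=\mathcal FP(\tau d'\Lambda),\qquad f^*(\tau)=\mathcal FP^*(\tau d'\Lambda^*).$$
A common zero requires $d'(z^*\Lambda-z\Lambda^*)=0$ for some $z\in Z$ and $z^*\in Z^*$. These equations define countably many hyperplanes. We can therefore take $d$ arbitrarily close to $\Lambda/\|\Lambda\|$ such that $f$ and $f^*$ have no common zero.

Let $\rho$ and $\rho^*$ be the characteristic functions of $d'e_t$ under $Q$ and $Q^*$. From $f\rho=f^*\rho^*$ we obtain
$$\rho^*=f\,\frac{\overline f\rho^*+\overline{f^*}\rho}{|f|^2+|f^*|^2}.$$
The numerator and denominator are transforms of finite measures with finite fourth moments, and the denominator has no zero. Take $k$ from Lemma 2 with variance below $\epsilon$. By Lemma 3, $\rho^*\mathcal Fk=f\,\mathcal Fg$ for some $g\in L_w^1$. The left side is the transform of a density with variance at most $M+\epsilon$. Rescaling gives
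$$(d'\Lambda)^2V(P)\le M+\epsilon.$$
Letting $\epsilon\to0$ and $d\to\Lambda/\|\Lambda\|$ contradicts $V(P)\mu_1^C>M$.

(c) If $R(P)<\infty$, the transform of any density $P*g$ vanishes at $R(P)$. Lemma 1 then gives the lower bound. Narrow Gaussian densities $g$ give $V(P)\le1$. Finally, for finite $z\le R(P)$, Lemma 3 shows that the density in Lemma 2 has the form $P*g$. Hence $V(P)\le\pi^2/z^2$. $\Box$

### A.4 Proof of Theorem 4

We write a ratio of characteristic functions in terms of a signed Lévy measure, as in the theory of quasi-infinitely divisible laws (Lindner et al., 2018). Here the representation is needed only on a box.

By the Lévy–Khintchine formula and the moment criterion in Sato (1999, Theorems 8.1 and 25.3), $\phi=e^\psi$ with
$$\psi(s)=-\frac{\sigma^2s^2}2+\int(e^{\mathrm isa}-1-\mathrm isa)\Pi(da),$$
where $\sigma^2+\int a^2\Pi(da)=1$ and $\int|a|^5\Pi(da)<\infty$. Set $\epsilon=n^{-1/2}$ and $\delta=n^{-1}$. Write $\psi=\psi_1+\psi_2$, where $\psi_2$ is the integral over $|a|>\epsilon$.

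*Step 1: the signed measure.* Fix a real, even $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, and let $\mathcal F\kappa=\chi$. Define real signed measures on $\mathbb R^2$ by
$$\mathcal F\nu_1(s,v)=\chi(\epsilon s)\chi(v)\{\psi_1(s+\delta v)-\psi_1(s)\},$$
$$\nu_2(da,db)=1_{\{|a|>\epsilon\}}\Pi(da)\{\kappa(b-\delta a)-\kappa(b)\}\,db,$$
and put $\nu=\nu_1+\nu_2$. On the box $|s|\le1/\epsilon$, $|v|\le1$, the functions $\mathcal F\nu(s,v)$ and $\psi(s+\delta v)-\psi(s)$ differ by a linear term. The second vanishes at the origin together with its gradient. On the box, therefore,
$$\psi(s+\delta v)-\psi(s)=\int\{e^{\mathrm i(sa+vb)}-1-\mathrm i(sa+vb)\}\,d\nu. \tag{6}$$

*Step 2: its moments.* For non-negative integers with $j+l\le4$, we claim that
$$\int|a|^j|b|^l\,d|\nu|\le\begin{cases}C/n,&j\ge1,\\ C,&j=0.\end{cases} \tag{7}$$
We have $|\psi_1'(s)|\le|s|$ and $|\psi_1^{(m)}|\le\epsilon^{m-2}$ for $m\ge2$. Also,
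$$\mathcal F\nu_1(\tau/\epsilon,v)=\chi(\tau)\chi(v)\,\delta v\int_0^1\psi_1'(\tau/\epsilon+\theta\delta v)\,d\theta.$$
This function of $(\tau,v)$ is supported in a fixed compact set, and it and each of its derivatives are $O(\delta/\epsilon)=O(\epsilon)$. Fourier inversion and integration by parts give $\int|a/\epsilon|^j|b|^l\,d|\nu_1|\le C\epsilon$, which is (7) for $\nu_1$.

Since $\kappa$ is a Schwartz function, $\int|b|^l|\kappa(b-y)-\kappa(b)|\,db\le C|y|(1+|y|)^l$. Thus
$$\int|a|^j|b|^l\,d|\nu_2|\le C\delta\int_{|a|>\epsilon}|a|^{j+1}(1+|a|)^l\,\Pi(da).$$
The last integral is bounded if $j\ge1$, and is $O(1/\epsilon)$ if $j=0$. This proves (7).

*Step 3: the two models.* Take centered compound Poisson vectors whose Lévy measures are the positive and negative parts of $\nu$. To each, add an independent vector $(\epsilon Y_1,Y_2)$, where $Y_1$ and $Y_2$ are independent and have a fixed density from Lemma 2 with $z=1$. Call the results $(\xi,\eta)$ and $(\xi^*,\eta^*)$, respectively. For an independent $F\sim P$,
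$$(F+\xi,\ \eta)\ \overset d=\ (F+\xi^*,\ \delta F+\eta^*).$$
Indeed, the characteristic functions agree on the box by (6), and both vanish outside it. With further independent standard normal variables $u_i$, define
$$e_i=\xi+1_{\{i=1\}}\eta+u_i,\qquad e_i^*=\xi^*+1_{\{i=1\}}\eta^*+u_i.$$
Then $\Lambda F+e$ and $\Lambda^*F+e^*$ have the same law. Draw independent copies over time.

By (7), the joint cumulants of $(\xi,\eta)$ of orders two to four are bounded, and those involving $\xi$ are $O(1/n)$. Therefore
$$\mathbb E[\xi^2]+|\mathbb E[\xi\eta]|+\mathbb E[\xi^4]+\mathbb E[\xi^2\eta^2]\le C/n,\qquad\mathbb E[\eta^4]\le C.$$
The same holds for the starred pair. Since $\sum_ie_i=n\xi+\eta+\sum_iu_i$, these bounds give (4). Finally, any estimate is at distance at least $1/(2n)$ from one of $1$ and $1+1/n$, and it has the same law under both models. $\Box$

### A.5 Proof of Theorem 5

For a sequence $y_t$, write $\|y\|_T^2=T^{-1}\sum_t\|y_t\|^2$. Let $\beta_n$ denote deterministic sequences that tend to zero as $n\to\infty$. We enlarge $n_0$ finitely many times.

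*Step 1: principal components.* Define $W$ from $\Gamma^x$ as $\widehat W$ was defined from $T^{-1}X'X$, and set $A_n=\Lambda'W$. We use Weyl's inequality and the Davis–Kahan bound: under a symmetric perturbation $D$, a unit eigenvector with eigengap $g$ moves, up to sign, by at most $2^{3/2}\|D\|/g$ (Yu et al., 2015, Corollary 1).

Compare $n^{-1}\Gamma^x$ with $n^{-1}\Lambda\Lambda'$. By Assumptions 2 and 4(a), its first $r$ eigenvalues and eigengaps are bounded away from zero for $n\ge n_0$. Moreover, $\|W\|\le Cn^{-1/2}$ and $A_n\to I_r$. Assumption 4(d) then gives
$$\|\widehat W-W\|=O_P((nT)^{-1/2}),\qquad\frac{\|E'E\|}{nT}\le\frac Mn+O_P(T^{-1/2}). \tag{8}$$
It follows that
$$\|\widehat F-W'x\|_T=O_P(T^{-1/2}),\qquad\|\widehat F-F\|_T\le\beta_n+o_P(1). \tag{9}$$

*Step 2: the exact moment condition.* Fix $k$ and drop it from the notation. Let $s_n=s(A_n)$ and $s_0=s(I_r)$. By Assumption 5(a), $c\|s_n-s_0\|\le|\phi(A_ns_0)|\le\beta_n$. Write
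$$e^{\mathrm is_n'W'x_t}=\zeta_t\eta_t,\qquad\zeta_t=e^{\mathrm i(A_ns_n)'F_t},\qquad\eta_t=e^{\mathrm is_n'W'e_t}.$$
The variables $\zeta_t$ have modulus one and mean exactly zero. Their covariances are bounded by a universal multiple of the mixing coefficients. By independence, any complex functions $b_t$ of the idiosyncratic process satisfy
$$\mathbb E\Big|\frac1{\sqrt T}\sum_tb_t\zeta_t\Big|^2\le C\max_t\mathbb E|b_t|^2. \tag{10}$$
Taking $b_t=\eta_t$ and using (9), we obtain $|\widehat\phi(\widehat s)|\le|\widehat\phi(s_n)|=O_P(T^{-1/2})$.

*Step 3: the estimated zero.* On a ball containing $\mathcal S$,
$$\Big\|\nabla\widehat\phi(s)-\frac{\mathrm i}T\sum_tF_te^{\mathrm is'F_t}\Big\|\le\|\widehat F-F\|_T\,(1+\|s\|\,\|F\|_T).$$
The average converges to $\nabla\phi(s)$ by the ergodic theorem. The convergence is uniform, since the average is Lipschitz in $s$ with constant $\|F\|_T^2$. So $\widehat\phi(s)-\phi(A_ns)$ has Lipschitz constant at most $\beta_n+o_P(1)$. For $n\ge n_0$, this is below $c/2$ with probability tending to one. On that event, Assumption 5(a) gives
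$$|\widehat\phi(\widehat s)-\widehat\phi(s_n)|\ge\frac c2\|\widehat s-s_n\|.$$
Hence $\|\widehat s-s_n\|=O_P(T^{-1/2})$.

*Step 4: part (a).* Put $d=\widehat W\widehat s-Ws_n$, $\Delta=\Lambda'd$, and $\rho_t=d'e_t$. Then $\|d\|=O_P((nT)^{-1/2})$. By (8),
$$e^{\mathrm i\widehat s'\widehat F_t}=\zeta_t\eta_te^{\mathrm i\Delta'F_t+\mathrm i\rho_t},\qquad\sqrt T\|\Delta\|=O_P(1),\qquad\sqrt T\|\rho\|_T=O_P(n^{-1/2}+T^{-1/4}). \tag{11}$$
Apply (10) with $b_t=e_{it}\eta_t$, and bound the effect of $\Delta$ and $\rho_t$ by the Cauchy–Schwarz inequality. This gives
$$\frac1{\sqrt T}\sum_te_{it}e^{\mathrm i\widehat s'\widehat F_t}=O_P(1).$$
Multiplying by $e^{\mathrm i\theta_k}$ and taking imaginary parts, for each $k$, yields $T^{-1/2}\sum_t\widehat h_te_{it}=O_P(1)$.

By (9), Step 3, and the ergodic theorem, both $T^{-1}\sum_t\widehat h_t\widehat F_t'$ and $T^{-1}\sum_t\widehat h_tF_t'$ are within $\beta_n+o_P(1)$ of $B$. For $n\ge n_0$, they and their inverses are therefore $O_P(1)$. Part (a) follows from the identity
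$$\sqrt T(\check\lambda_i-\check H'\lambda_i)=\Big(\frac1T\sum_t\widehat h_t\widehat F_t'\Big)^{-1}\frac1{\sqrt T}\sum_t\widehat h_te_{it}. \tag{12}$$

*Step 5: part (b).* Let $n\to\infty$. Expanding the exponential in (11),
$$\frac1{\sqrt T}\sum_te_{it}e^{\mathrm i\widehat s'\widehat F_t}=\frac1{\sqrt T}\sum_te_{it}\zeta_t\eta_t+\mathrm i\sqrt T\Delta'\,\frac1T\sum_te_{it}F_t\zeta_t\eta_t+o_P(1).$$
We have $\mathbb E|\eta_t-1|^2\le C/n$ and $|\eta_t-1|\le2$. The fourth moment bound then gives $\max_t\mathbb E[e_{it}^2|\eta_t-1|^2]\to0$. So $\eta_t$ can be replaced by one in the first sum, by (10), and in the second, by Cauchy–Schwarz.

Independence and Assumption 4(c) give
$$\mathbb E\Big\|\frac1T\sum_te_{it}F_t\zeta_t\Big\|^2\le\frac CT,\qquad\mathbb E\Big|\frac1{\sqrt T}\sum_te_{it}(\zeta_t-e^{\mathrm is_0'F_t})\Big|^2\le C\|A_ns_n-s_0\|^2\to0.$$
Thus $T^{-1/2}\sum_t(\widehat h_t-h_t)e_{it}=o_P(1)$. The inverse matrix in (12) converges in probability to $B^{-1}$, which proves (b). $\Box$

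## Appendix B. Auxiliary results

The first three lemmas are classical, and we include their short proofs. For Lemma 1 see Ushakov (1999). Lemma 2 is a smooth version of the extremal construction of Bohman (1960). Lemma 3 is a weighted form of Wiener's lemma, proved by the method of Newman (1975).

**Lemma 1.** *If a real random variable $Y$ has variance below $\pi^2/4$, then $\mathbb E[e^{\mathrm iY}]\ne0$.*

**Proof.** We may center $Y$. The even function $\cos y+y^2/\pi-\pi/4$ decreases on $[0,\pi/2]$, increases afterwards, and vanishes at $\pi/2$. Hence $\mathbb E[\cos Y]\ge\pi/4-\mathbb E[Y^2]/\pi>0$. $\Box$

**Lemma 2.** *For $z,\epsilon>0$, there is an even Schwartz probability density $k$ on $\mathbb R$ with variance at most $\pi^2/z^2+\epsilon$, such that $\mathcal Fk$ has compact support in $(-z,z)$.*

**Proof.** Take a real, even $h\in C_c^\infty(-z/2,z/2)$ with $\int h^2=1$. Then $k=(\mathcal Fh)^2/(2\pi)$ is a density with transform $h*h$ and variance $\int(h')^2$. Let $h$ approach $\sqrt{2/z}\cos(\pi s/z)$ in the Sobolev space $H_0^1(-z/2,z/2)$. $\Box$

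**Lemma 3.** *Let $\mu$ be a signed measure on $\mathbb R^d$ with $\|\mu\|_w<\infty$. Let $k$ be a real Schwartz function such that $\mathcal Fk$ has compact support, on which $\mathcal F\mu$ has no zero. Then $k=\mu*g$ for some $g\in L^1_w$.*

**Proof.** Let $4\epsilon$ be the minimum of $|\mathcal F\mu|$ on that support. Split $\mu=\mu_1+\mu_2$, with $\mu_1$ compactly supported and $\|\mu_2\|_w\le\epsilon$. Then $\mathcal F\mu_1$ is smooth and has modulus at least $3\epsilon$ on the support.

Define real functions $g_m$ by $\mathcal Fg_m=\mathcal Fk/(\mathcal F\mu_1)^{m+1}$, extended by zero. The derivatives of $\mathcal Fg_m$ up to order $d+5$ are bounded by $C(m+1)^{d+5}(3\epsilon)^{-m}$. Integration by parts gives a bound of the same form for $\|g_m\|_w$. Thus
$$g=\sum_{m\ge0}(-\mu_2)^{*m}*g_m$$
converges in $L^1_w$. Summing the geometric series gives $\mathcal F\mu\,\mathcal Fg=\mathcal Fk$. $\Box$

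**Lemma 4.** *Let $P$ be as in Assumption 1(b). Suppose that $\gamma\in L^1_w(\mathbb R^n)$ and that $q=P_\Lambda*\gamma$ is a probability density. For every orthogonal matrix $O$, there are zero-mean laws $Q_O$ and $Q_O^*$, with finite fourth moments, such that*
$$P_\Lambda*Q_O=P_{O\Lambda}*Q_O^*.$$
*As $O\to I_n$, their moments up to order four converge to the central moments of $q$.*

**Proof.** Set $\gamma_O(y)=\gamma(O'y)$, so that $P_{O\Lambda}*\gamma_O=q(O'\cdot)\ge0$. Define
$$\bar\gamma=\frac{\max(\gamma,\gamma_O)}{\int\max(\gamma,\gamma_O)},\qquad Q_O=P_{O\Lambda}*\bar\gamma,\qquad Q_O^*=P_\Lambda*\bar\gamma.$$
The denominator is at least $\int\gamma=1$. The maximum dominates both $\gamma$ and $\gamma_O$, so both convolutions are non-negative. Both integrate to one, and the required identity holds because convolution is commutative.

As $O\to I_n$, $\gamma_O\to\gamma$ in $L^1_w$, by approximation with continuous compactly supported functions. Hence $\bar\gamma\to\gamma$ in $L^1_w$. The moments of a convolution are polynomials in the moments of its terms, so those of $Q_O$ and $Q_O^*$ up to order four converge to those of $q$.

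Since $P$ has zero mean, both laws have mean $\int y\bar\gamma(y)\,dy$. Subtracting this common mean preserves the identity. $\Box$
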